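\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hv}{\hat v}

\title{A Short Convergence Proof for\\ FFT-based Gradient Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossy gradient compression lowers the communication cost of distributed training, but it biases Stochastic Gradient Descent (SGD). Wang et al.\ (HPDC 2020) showed that, on smooth non-convex objectives, compressed SGD reaches a neighborhood of stationarity at a fixed relative error $\theta$, and converges when $\theta$ diminishes with the learning rate. Their proof, like the later general analyses of biased SGD, needs a separate estimate on the size of the compressed gradient.

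We give a proof without that estimate. A three-line deterministic calculation eliminates the compressed gradient, and one use of Pythagoras' identity gives the descent inequality. Both theorems follow by summation, under weaker hypotheses and with the constants $4$ and $2$ lowered to $8/3$ and $16/9$. The fixed-step theorem was printed with a factor of the learning rate missing. We prove the corrected statement and show that the correction is necessary.
\end{abstract}

\section{Introduction}

In data-parallel training, workers exchange gradients at every iteration, and this exchange can dominate the running time. Wang et al.~\cite{wang} shrink the messages by discarding the small Fourier coefficients of each gradient and quantizing the rest. Their main theoretical result is a pair of theorems relating the compression error to convergence, one for fixed parameters and one for diminishing parameters.

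Three vectors appear in any such analysis: the true gradient $\nabla f$, the sampled gradient $v$, and the compressed gradient $\hv$. The existing arguments~\cite{wang,ajalloeian,demidovich} measure a step against $\nabla f$. They must then control both how well $\hv$ aligns with $\nabla f$ and how large $\hv$ is, and the hypotheses give neither directly.

In this paper, we measure the step against $v$. Both hypotheses concern $v$: one bounds its distance to $\hv$, and the other its distance to $\nabla f$. Each can therefore be used exactly as stated. The tools are standard, and the simplification lies in how they are arranged. We contribute:
\begin{itemize}
\item a self-contained proof of both theorems, in which the only auxiliary inequality behind the descent lemma is that a square is non-negative.
\item the removal of the condition $\|\hv\|\le\|v\|$, which the proof in~\cite{wang} uses, together with smaller constants and a wider range of parameters.
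\item a two-dimensional FFT example that attains our limiting error floor and refutes the printed form of the fixed-step bound.
\end{itemize}

\section{Background and Motivation}\label{sec:background}

Let $L$ be the smoothness constant, $f^*$ the infimum of the objective, $\eta_t$ the learning rate, $\theta_t$ the relative compression error, and $\sigma^2/b_t$ the variance bound at batch size $b_t$. Theorem~3.5 of~\cite{wang} states that $\E\|\nabla f(x_{out})\|^2\to0$ for a randomly selected iterate $x_{out}$, provided
\begin{equation}\label{eq:schedule}
\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty,\qquad \theta_t^2=L\eta_t.
\end{equation}
Theorem~3.4 of~\cite{wang} treats fixed parameters, in the range $L\eta\le\frac14$, $\theta^2\le\frac14$ of the lemma it rests on. It is printed as
\begin{equation}\label{eq:printed}
\min_{0\le t<K}\E\|\nabla f(x^t)\|^2\le\frac{4(f(x^0)-f(x^{K-1}))}{K}+(L\eta+\theta^2)\frac{2\eta\sigma^2}{b}.
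\end{equation}
This is false as it stands (Section~\ref{sec:validation}). Its derivation loses a factor $\eta$ on the left, and the telescoping sum ends at $\E f(x^K)\ge f^*$. The corrected guarantee is
\begin{equation}\label{eq:target}
\min_{0\le t<K}\E\|\nabla f(x^t)\|^2\le\frac{4(f(x^0)-f^*)}{\eta K}+(L\eta+\theta^2)\frac{2\sigma^2}{b}.
\end{equation}
A proof of these results faces two difficulties.

\medskip\noindent\textbf{Challenge I: The size of the compressed gradient.}
Smoothness charges each step $\frac L2\eta^2\|\hv\|^2$. The proof in~\cite{wang} bounds this by using $\|\hv\|\le\|v\|$, which rounding or averaging over workers can violate. An earlier version~\cite{wangearly} lists this condition as an assumption and notes that $\|\hv\|\le(1+\theta)\|v\|$ could replace it. At $L\eta=\theta^2=\frac14$, that replacement raises the constant $4$ in~\eqref{eq:target} to $32/3$.

\medskip\noindent\textbf{Challenge II: The cost of the sampling noise.}
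One can avoid Challenge~I by treating all of $\hv-\nabla f$ as an error in a deterministic descent inequality. This leaves a term of order $\sigma^2/b$ even as $\eta,\theta\to0$, so it does not give convergence at a fixed batch size.

\section{Methodology}\label{sec:method}

\subsection{The Compression Framework}

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\R^n$, with $f^*=\inf f>-\infty$. Its gradient is $L$-Lipschitz, and hence
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.
\end{equation}
At iteration $t$, let $v_t$ be the average of the sampled gradients of $p$ workers, and let $\hv_t$ be the average of their compressed versions. From a fixed point $x^0$, training proceeds by
\[
x^{t+1}=x^t-\eta_t\hv_t.
\]
The schedules $\eta_t>0$, $\theta_t\in[0,1]$ and $b_t\ge1$ are deterministic. We keep the two assumptions of~\cite{wang}.

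\begin{assumption}\label{as:variance}
Conditionally on the past, $v_t$ has mean $\nabla f(x^t)$, and $\|v_t-\nabla f(x^t)\|^2$ has mean at most $\sigma^2/b_t$.
\end{assumption}
This holds for the average of $b_t$ independent uniform samples $\nabla f_j(x^t)$, each of variance at most $\sigma^2$.

\begin{assumption}\label{as:error}
$\|v_t-\hv_t\|\le\theta_t\|v_t\|$.
\end{assumption}
In~\cite{wang} this constant is called $\alpha$ in the assumption and $\theta_t$ in the proof. All expectations below are finite: by induction $x^t$, $v_t$ and $\hv_t$ are square-integrable, and $f$ lies between $f^*$ and a quadratic.

\subsection{Convergence Analysis}\label{sec:analysis}

\textbf{Our approach}: we expand $\langle v,\hv\rangle$ into squared norms. This produces $\|v-\hv\|^2$, which Assumption~\ref{as:error} controls, and two negative terms. The term $-\|\hv\|^2$ absorbs every other occurrence of $\hv$, which settles Challenge~I. The term $-\|v\|^2$ contains the sampling variance with a minus sign, which settles Challenge~II.

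\begin{lemma}\label{lem:descent}
If $L\eta_t<1$, then
\begin{equation}\label{eq:descent}
(1-\theta_t^2)\,\eta_t\,\E\|\nabla f(x^t)\|^2\le2\,\E[f(x^t)-f(x^{t+1})]+\Big(\theta_t^2+\frac{L\eta_t}{1-L\eta_t}\Big)\frac{\eta_t\sigma^2}{b_t}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $t$ and put $\xi=v-\nabla f(x^t)$. By~\eqref{eq:smooth},
\begin{align}
\tfrac2\eta\big(f(x^{t+1})-f(x^t)\big)
&\le-2\langle v-\xi,\hv\rangle+L\eta\|\hv\|^2\notag\\
&=\|v-\hv\|^2-\|v\|^2+2\langle\xi,\hv\rangle-(1-L\eta)\|\hv\|^2\label{eq:identity}\\
&\le-(1-\theta^2)\|v\|^2+\frac{\|\xi\|^2}{1-L\eta}.\notag
\end{align}
The last step uses Assumption~\ref{as:error} and $\|\xi-(1-L\eta)\hv\|^2\ge0$. By Assumption~\ref{as:variance}, $\E\|v\|^2=\E\|\nabla f(x^t)\|^2+\E\|\xi\|^2$, so the last line has expectation
\[
-(1-\theta^2)\,\E\|\nabla f(x^t)\|^2+\Big(\theta^2+\frac{L\eta}{1-L\eta}\Big)\E\|\xi\|^2.
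\]
Finally, $\E\|\xi\|^2\le\sigma^2/b$.
\end{proof}

Suppose that $L\eta_t\le\frac14$ and $\theta_t^2\le\frac14$ for $s\le t<K$. Then $1-\theta_t^2$ and $1-L\eta_t$ are at least $\frac34$, and~\eqref{eq:descent} telescopes to
\begin{equation}\label{eq:sum}
\sum_{t=s}^{K-1}\eta_t\,\E\|\nabla f(x^t)\|^2\le\frac83\big(\E f(x^s)-f^*\big)+\frac{16}{9}\sum_{t=s}^{K-1}(L\eta_t+\theta_t^2)\frac{\eta_t\sigma^2}{b_t}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $\eta_t=\eta$, $\theta_t=\theta$ and $b_t=b$, with $L\eta\le\frac14$ and $\theta^2\le\frac14$. For every $K\ge1$,
\[
\min_{0\le t<K}\E\|\nabla f(x^t)\|^2\le\frac{8(f(x^0)-f^*)}{3\eta K}+(L\eta+\theta^2)\frac{16\sigma^2}{9b}.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
Take $s=0$ in~\eqref{eq:sum}, divide by $\eta K$, and bound the minimum by the average.
\end{proof}

\begin{theorem}\label{thm:diminishing}
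Let $S_K=\sum_{t<K}\eta_t$, and let $x_{out}=x^\tau$, where $\tau$ is independent of the run and equals $t\in\{0,\dots,K-1\}$ with probability $\eta_t/S_K$. If $S_K\to\infty$, $\eta_t\to0$ and $\theta_t\to0$, then
\[
\E\|\nabla f(x_{out})\|^2\to0\qquad\text{as }K\to\infty.
\]
In particular, this holds under~\eqref{eq:schedule}.
\end{theorem}

\begin{proof}
Given $\varepsilon\in(0,\frac14]$, choose $s$ such that $L\eta_t\le\varepsilon$ and $\theta_t^2\le\varepsilon$ for all $t\ge s$. By~\eqref{eq:sum}, for $K>s$,
\[
\E\|\nabla f(x_{out})\|^2=\frac1{S_K}\sum_{t<K}\eta_t\,\E\|\nabla f(x^t)\|^2\le\frac{C}{S_K}+4\varepsilon\sigma^2,
\]
where $C$ collects the first $s$ summands and $\frac83(\E f(x^s)-f^*)$. Let $K\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\section{Evaluation}

The proof is now complete. This section first tests the statements on the FFT sparsifier, and then compares the proof with the alternatives.

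\subsection{Validation of Theorems}\label{sec:validation}

\textbf{Verification of assumptions}: in~\cite{wang}, the symbol $\theta$ also denotes the fraction of Fourier coefficients dropped. Call that fraction $\rho$, and leave quantization aside. The smallest $\rho n$ coefficients carry at most a fraction $\rho$ of the energy, as in the usual Top-$k$ bound~\cite{stich}. By Parseval's identity, Assumption~\ref{as:error} holds for one worker with $\theta^2=\rho$.

For several workers the assumption can fail through cancellation, as Wang et al.\ observe. Our calculation still applies. If worker $i$ forms its gradient $v^{(i)}$ from $b/p$ independent uniform samples, convexity gives
\[
\E\|v-\hv\|^2\le\frac\rho p\sum_{i=1}^p\E\|v^{(i)}\|^2\le\rho\Big(\E\|\nabla f(x^t)\|^2+\frac{p\sigma^2}{b}\Big).
\]
Using this for the first term of~\eqref{eq:identity} yields~\eqref{eq:descent}, with $\theta_t^2$ replaced by $\rho_t$ on the left and by $p\rho_t$ on the right. The proof of Theorem~\ref{thm:diminishing} then works for $\rho_t\to0$, with $4p\varepsilon$ in place of $4\varepsilon$. So convergence holds under either reading of $\theta$.

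\medskip\noindent\textbf{Sharpness of theorems}: summing~\eqref{eq:descent} without rounding the constants gives, for all fixed $\theta<1$ and $\eta<1/L$,
\begin{equation}\label{eq:general}
\min_{0\le t<K}\E\|\nabla f(x^t)\|^2\le\frac1{1-\theta^2}\left[\frac{2(f(x^0)-f^*)}{\eta K}+\Big(\theta^2+\frac{L\eta}{1-L\eta}\Big)\frac{\sigma^2}{b}\right].
\end{equation}
To test this bound, take $n=N=2$, $p=b=1$ and $\sigma>0$. The Fourier modes are $u=(1,1)/\sqrt2$ and $w=(1,-1)/\sqrt2$, and the sparsifier keeps the larger of the two coefficients. For $0<\theta^2<\frac12$, set
\[
f_{1,2}(x)=\frac L2\langle u,x\rangle^2\pm\sigma\langle w,x\rangle,\qquad
\gamma=\frac{\theta\sigma}{\sqrt{1-\theta^2}}<\sigma,\qquad x^0=\frac\gamma Lu.
\]
Whenever $\langle u,x^t\rangle=\gamma/L$, we have $v_t=\gamma u\pm\sigma w$ and $\hv_t=\pm\sigma w$. The relative error is exactly $\theta$, and the step leaves $\langle u,x^t\rangle$ unchanged. Hence, for any learning rates and all $t$,
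\[
f(x^t)=f(x^0),\qquad\|\nabla f(x^t)\|^2=\frac{\theta^2\sigma^2}{1-\theta^2}.
\]
The second quantity equals the limit of the right side of~\eqref{eq:general} as $K\to\infty$ and then $\eta\to0$. So this error floor cannot be lowered, and the condition $\theta_t\to0$ cannot be omitted from Theorem~\ref{thm:diminishing}.

Now choose $L=\sigma=1$, $\eta=\frac14$ and $\theta=\frac12$, so that $\theta$ is both the relative error and the dropped fraction. The printed bound~\eqref{eq:printed} reads $\frac13\le\frac14$, and is therefore false.

\medskip\noindent\textbf{Implications of theorems}: dividing~\eqref{eq:sum} with $s=0$ by $S_K$ recovers the finite-time estimate in the proof of Theorem~3.5 of~\cite{wang}, with smaller constants. Also, \eqref{eq:general} allows $\theta=0.85$, the value used in the comparisons of~\cite{wang}, which lies outside the range $\theta^2\le\frac14$.

\subsection{Proof Comparisons}

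Every route starts from~\eqref{eq:smooth}, uses the two assumptions and the identity for $\E\|v\|^2$, and ends with a telescoping sum. Table~\ref{tab:compare} lists what each needs in addition.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.7cm}|p{10.8cm}}
\hline
Route & Additional steps\\\hline
Wang et al.~\cite{wang} & Split $\langle\nabla f,\hv\rangle$ in two; bound $\langle\nabla f,\hv-v\rangle$ by Cauchy--Schwarz and Young; bound $\|\hv\|$ by an extra hypothesis; compute $\E\langle\nabla f,v\rangle$.\\\hline
Bias and noise~\cite{ajalloeian} & Decompose $\hv$ about its own mean; bound its bias; bound its variance; prove the descent lemma for biased oracles.\\\hline
Biased ABC~\cite{demidovich} & Bound $\langle\nabla f,\E\hv\rangle$ from below; bound $\E\|\hv\|^2$ from above; prove the general convergence theorem.\\\hline
Lemma~\ref{lem:descent} & Regroup as in~\eqref{eq:identity}; discard one square.\\\hline
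\end{tabular}
\caption{The work beyond the steps common to all four routes.}\label{tab:compare}
\end{table}

The original argument is already elementary, and it is the shortest earlier one that we know for these theorems. Ours drops its norm estimate and the hypothesis behind it, and uses unbiasedness once instead of twice. The constants improve for the same reason: the linear and quadratic terms in $\hv$ are bounded together. The two general frameworks cover many more estimators, but applying them here requires deriving their moment conditions first.

\section{Related Work}

The closest work falls under two headings, \emph{inexact gradients} and \emph{sparsification}.

\textit{Inexact gradients}: the telescoping argument with a random output is due to Ghadimi and Lan~\cite{ghadimi}, and we use it as Wang et al.\ do. Ajalloeian and Stich~\cite{ajalloeian} analyze oracles whose squared bias is at most $m\|\nabla f\|^2+\zeta^2$, and show that the floor $\zeta^2/(1-m)$ is tight for that class. Our floor is theirs with $m=\theta^2$ and $\zeta^2=\theta^2\sigma^2/b$, and our example realizes it with an FFT sparsifier. Demidovich et al.~\cite{demidovich} unify many such models, and Berahas et al.~\cite{berahas} give a recent review. Expanding an inner product into squares to absorb the curvature term is a standard device; see Li et al.~\cite{page}, who apply it to the true gradient and the update direction. Measuring a step against the sampled gradient appears in the proximal analysis of Ghadimi, Lan and Zhang~\cite{glz}, where a term of order $\sigma^2/b$ remains. Lemma~\ref{lem:descent} combines these two ideas and keeps the coefficients exact, so that the leading noise terms cancel.

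\textit{Sparsification}: Assumption~\ref{as:error} is the contraction property studied by Stich et al.~\cite{stich} and Beznosikov et al.~\cite{beznosikov}. For exact gradients ($\xi=0$), our calculation reduces to the known descent estimate for compressed gradient descent~\cite{beznosikov,ajalloeian}, which Khirirat et al.~\cite{khirirat} express through the retained energy. Li and Li~\cite{lili} obtain a bound with a non-vanishing term for federated SGD with biased compression. Small examples in which biased compression prevents convergence appear in~\cite{karimireddy,beznosikov,fatkhullin}, and ours is in the same spirit. Error feedback~\cite{stich,karimireddy} removes the floor by changing the algorithm.

\section{Conclusion}

Comparing the compressed step with the sampled gradient reduces the convergence analysis of FFT-based sparsification to one identity and one discarded square. This proves the diminishing-step theorem of Wang et al.\ and the corrected form of their fixed-step theorem from the two stated assumptions, with smaller constants. The argument applies to any compressor with bounded relative error.

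\appendix
\section{The One-Step Inequality in Its Original Form}

Our theorems do not use Lemma~3.3 of~\cite{wang}. For completeness, we show that it also follows from~\eqref{eq:identity}, under the extra condition used in its original proof.

\begin{lemma}\label{lem:original}
Suppose that $L\eta_t\le\frac14$, $\theta_t^2\le\frac14$ and $\|\hv_t\|\le\|v_t\|$. Then
\[
\frac{\eta_t}{4}\,\E\|\nabla f(x^t)\|^2\le\E[f(x^t)-f(x^{t+1})]+(L\eta_t+\theta_t^2)\frac{\eta_t\sigma^2}{2b_t}.
\]
\end{lemma}

\begin{proof}
Put $c=L\eta+\theta^2\le\frac12$. Since $2\langle\xi,\hv\rangle-\|\hv\|^2\le\|\xi\|^2$, the expression~\eqref{eq:identity} is at most $-(1-c)\|v\|^2+\|\xi\|^2$. Its expectation is at most $-\frac12\E\|\nabla f(x^t)\|^2+c\sigma^2/b$. Multiply by $\eta/2$.
\end{proof}

Summing gives~\eqref{eq:target} with $\E f(x^K)$ in place of $f^*$. For that variant, and for Lemma~\ref{lem:original}, the extra condition cannot be dropped. Take $f_{1,2}(x)=\frac12x^2\pm x$ on $\R$, with $x^0=0$, $\hv=\frac32v$, $\eta=\frac14$, $\theta=\frac12$ and $L=\sigma=b=K=1$. Both statements would then reduce to $0\le-\frac9{128}+\frac8{128}$.

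\end{document}
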